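# The Price of Domain Invariance: A Square-Root Law for Augmentation-Robust Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation-robust contrastive learning (ArCL) seeks an encoder on which one linear head serves every transformation-induced domain. We determine how large such an encoder must be. Suppose that the downstream tasks span a $k$-dimensional space, that there are $m$ transformations, and that a shift may raise the probability of each by a factor $\kappa$. Training for the average case loses a factor $\kappa$ against the best task-specific robust predictor. We prove that reducing this factor to $L$ takes dimension $\exp(\widetilde\Theta(\sqrt{\kappa/L}))$ in the worst case, for $k$ and $m$ quasi-polynomial in $\kappa$. The upper bound holds for every data distribution and every closed linear class of features. The matching lower bound holds for Gaussian data, linear transformations and linear encoders. In contrast, $mk$ features always suffice if each domain has its own head. A superpolynomial gap between the two requirements persists for arbitrary nonlinear encoders.

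## 1 Introduction

A self-supervised encoder is trained before the downstream task or distribution is known. A common response to the resulting shift is to ask for domain invariance: one head on top of the encoder should work in all domains (Arjovsky et al., 2019).

Zhao et al. (2023) bring this principle to contrastive learning by treating each data transformation as a domain. They show that a small average alignment loss permits very different risks in different domains. Their method, ArCL, aligns the farthest pair among several views, and their analysis bounds the variation of risk across domains by this worst-case loss. The guarantee applies to an encoder that is both informative and well aligned in the worst case. It leaves open whether such an encoder of reasonable size exists, even when each task separately has an excellent invariant predictor.

We study this question, which concerns the goal of ArCL and hence every algorithm pursuing it. There are three findings.

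1. **Invariance obeys a square-root law.** Improving on the average-case guarantee by a factor $q^2$ costs dimension $\exp(\widetilde\Theta(q))$ (Theorem 5.2). In the worst case, linear encoders of polynomial dimension gain only polylogarithmic factors.
2. **Invariance costs far more than transfer.** On the same instances, separate heads need only $2^{O(\log^3\kappa)}$ features, whereas a shared head needs $2^{\widetilde\Omega(\sqrt\kappa)}$.
3. **Nonlinearity does not close the gap.** There are instances where $m+1$ features give zero risk on each of $m$ domains, while every invariant encoder needs $m^{\Omega(\log m/\log\log m)}$ features (Theorem 4.3).

The main difficulty is that the lower bounds far exceed the number of domains, so they cannot come from charging a few features to each domain. We instead hide the identity matrix in a pseudorandom generator and turn the steps of a hybrid argument into transformations.

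### Related Work

**Invariance and mixtures of domains.** Mansour et al. (2008) show that convex combinations of per-domain predictors can fail on mixtures, while a density-weighted combination succeeds. Group robust optimization (Sagawa et al., 2020) trains directly for the worst domain. Both concern one task. Kirichenko et al. (2023) find that retraining the last layer is often enough in practice. We ask how wide that layer must be for this to hold for all tasks at once.

**Theory of pre-trained representations.** Spectral features have guarantees for linear probing (HaoChen et al., 2021) and are minimax optimal in distribution (Johnson et al., 2023). HaoChen et al. (2022) and Shen et al. (2022) prove transfer results under connectivity assumptions. Njaradi et al. (2026) study how representation size affects statistical error, and Stevinson et al. (2026) relate narrow bottlenecks to adversarial vulnerability. To our knowledge, the dimension required by a shared head has not been separated from that required by separate heads.

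**Sources of the techniques.** The upper bound combines Chebyshev acceleration (Nemirovski, 1992) with polynomial expansion in the parameters, as used for parametric PDEs (Bachmayr and Cohen, 2017). Its cube-root refinement is inspired by the treatment of heavy coordinates in Christiano et al. (2011). The lower bound uses a variant of the generator of Nisan (1992). Its telescoping argument is in the spirit of work on the approximation property of Banach spaces (Enflo, 1973; Bourgain, 1992).

## 2 Problem Formulation

Let $X\sim\mathcal D$, and let $A_1,\dots,A_m$ be transformations. The $i$-th *domain* is the distribution of $A_iX$. Pre-training draws $i$ from a probability vector $\pi$ with positive entries, giving the augmented distribution $\mathcal D_\pi$. Downstream, $i$ is drawn from some member of

$$\Pi_\kappa=\{w \text{ a probability vector on }[m]:\ w_i\le\kappa\pi_i\text{ for all }i\},\qquad\kappa\ge1 .$$

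The set $\Pi_\infty$ is the whole simplex, so it contains every individual domain.

A *task* is a label function $y\in L^2(\mathcal D)$. Each view inherits the label of its original sample. For a predictor $g$, define

$$\mathcal R_i(g;y)=\mathbb E\big(g(A_iX)-y(X)\big)^2,\qquad \mathcal R_w(g;y)=\sum_iw_i\mathcal R_i(g;y).$$

The tasks of interest form a linear space $\mathcal T$ of dimension at most $k$. The available features form a closed linear subspace $\mathcal H\subseteq L^2(\mathcal D_\pi)$. An *encoder* of dimension $N\ge1$ is an element $f\in\mathcal H^N$, and a *head* is a vector $h\in\mathbb R^N$. We compare with the best robust predictor chosen after the task is revealed:

$$\mathrm{OPT}_\kappa(y)=\inf_{g\in\mathcal H}\max_{w\in\Pi_\kappa}\mathcal R_w(g;y).$$

**Definition 2.1.** An encoder $f$ is *$(\kappa,L)$-invariant* if

$$\min_h\max_{w\in\Pi_\kappa}\mathcal R_w(h^\top f;y)\le L\cdot\mathrm{OPT}_\kappa(y)\qquad\text{for every }y\in\mathcal T .$$

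The minimum is attained because it is a squared distance, in a seminorm, to a finite-dimensional space. All logarithms below have base two.

**Example 2.1.** The space $\mathcal T$ may consist of all linear probes on a $k$-dimensional contrastive encoder. The problem is then to make that encoder invariant, without labels and without giving up any of its tasks.

**Example 2.2.** The choice $\mathcal H=L^2(\mathcal D_\pi)$ allows arbitrary encoders. In a *Gaussian linear instance*, $X$ is standard Gaussian, $\pi$ is uniform, the transformations and tasks are linear, and $\mathcal H$ is the class of linear functions.

## 3 Transferability Analysis: The Role of the Head

Two elementary baselines set the scale.

**Proposition 3.1.**

(a) There is a $(\kappa,\kappa)$-invariant encoder of dimension $k$.

(b) For every $\eta>0$, there is an encoder $f$ of dimension $mk$ such that
$$\max_i\min_h\mathcal R_i(h^\top f;y)\le(1+\eta)\,\mathrm{OPT}_\infty(y)\qquad\text{for every }y\in\mathcal T.$$

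Part (a) comes from fitting the average over augmentations. Part (b) says that transfer to each individual domain is cheap. The next statement explains what invariance adds and relates $\kappa$ to ArCL. For an integer $\kappa$, draw $i_1,\dots,i_\kappa$ independently from $\pi$. The population ArCL alignment loss with $\kappa$ views is

$$\mathcal L^{(\kappa)}_{\rm AR}(g)=\mathbb E\max_{j,j'\le\kappa}\big(g(A_{i_j}X)-g(A_{i_{j'}}X)\big)^2 .$$

**Proposition 3.2.**

(a) For every encoder and task,
$$\min_h\max_{w\in\Pi_\kappa}\mathcal R_w(h^\top f;y)=\sup_{w\in\Pi_\kappa}\min_h\mathcal R_w(h^\top f;y).$$

(b) For every predictor, task and integer $\kappa$,
$$\max_{w\in\Pi_\kappa}\mathcal R_w(g;y)\le4\big(\mathcal R_\pi(g;y)+\mathcal L^{(\kappa)}_{\rm AR}(g)\big).$$

Thus invariance is equivalent to transfer to all *mixtures* of domains, with a new head allowed for each mixture. Moreover, ArCL with $\kappa$ views controls the shifts in $\Pi_\kappa$.

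## 4 Invariance Limitation: A Dimension View

The first lower bound applies to every linear encoder, including one chosen with full knowledge of $\mathcal D$ and $\mathcal T$.

**Theorem 4.1.** Let $\kappa\ge8$ and $1\le L\le\kappa$. There is a Gaussian linear instance with $k,m\le2^{\log^3\kappa}$, and a finite set of tasks in $\mathcal T$, with the following properties.

(a) Each of these tasks has a linear predictor with risk at most $2$ on every domain.

(b) If a linear encoder $f$ has dimension $N$ with
$$\log N<\frac{\sqrt{\kappa/L}}{23\log\kappa}-2\log(8\kappa),$$
then $\min_h\mathcal R_w(h^\top f;y)>2L$ for one of these tasks $y$ and some $w\in\Pi_\kappa$. In particular, $f$ is not $(\kappa,L)$-invariant.

**Remark 1.** Fix $C\ge1$ and take $L=\kappa/\log^{2C+3}\kappa$, with $\kappa$ large. The theorem then covers all $N\le2^{\log^C\kappa}$. For $C>3$ this includes any fixed polynomial in $k$ and $m$. Such encoders cannot improve on Proposition 3.1(a) by more than a polylogarithmic factor.

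**Remark 2.** The obstruction appears in the ArCL loss itself. For the task in (b) and integer $\kappa$, Proposition 3.2 gives $\mathcal R_\pi+\mathcal L_{\rm AR}^{(\kappa)}>L/2$ for every head. For the predictor in (a), the same sum is $O(\log\kappa)$, since its errors on the $\kappa$ views are centered Gaussians of variance at most $2$.

Other parameters in the same construction give a bound in terms of the number of domains alone.

**Theorem 4.2.** For every integer $J\ge14$, there is a Gaussian linear instance with $k,m\le2^{7J^2}$ in which every $(\infty,2^J)$-invariant encoder has dimension at least $2^{2^J}$.

A shared head can therefore require $\exp\exp(\Omega(\sqrt{\log m}))$ features where separate heads require at most $m^2$.

A nonlinear encoder might recognize the domain of its input and correct for it. The next theorem shows that this cannot always bring the dimension down to a polynomial.

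**Theorem 4.3.** Let $n\ge2$, let $Q$ be a power of two, and let $1\le L\le Q/(144n)$. There is an instance with $\mathcal H=L^2(\mathcal D_\pi)$ and $k=m\le Q^{2n}$ such that:

(a) an encoder of dimension $m+1$ has zero risk for every task on every domain, using separate heads;

(b) every $(\infty,L)$-invariant encoder satisfies
$$N+1\ge Q^{n(n-1)}/18\ge m^{(n-1)/2}/18 .$$

For fixed $L$, take the smallest admissible $Q$ and let $n$ grow. This gives $N\ge m^{\Omega(\log m/\log\log m)}$.

## 5 Reweighted Residual Features: Attaining the Limit

We now construct an encoder matching Theorem 4.1. Work in $L^2(\mathcal D\times\pi)$. Identify a feature $g$ with the function $(X,i)\mapsto g(A_iX)$, and a task $y$ with $(X,i)\mapsto y(X)$. Let $P$ be the orthogonal projection onto $\mathcal H$. Applying $P$ is a least-squares fit on augmented data. Put $\rho_j(X,i)=\mathbf 1[i=j]/\pi_j$.

The algorithm starts from the average-case fit, then repeatedly reweights its residual toward one domain and fits again.

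**Algorithm 1.** The input is a basis of $\mathcal T$, the distribution $\pi$, and a degree $q\ge0$. For each basis task $y$, compute features indexed by $\alpha\in\mathbb Z_{\ge0}^m$ with $|\alpha|\le q$:

1. Set $\phi_0=Py$.
2. For each $j\in[m]$, set $\phi_{e_j}=P\big(\rho_j\,(y-Py)\big)$.
3. For $|\alpha|\ge2$, set $\phi_\alpha=\sum_{j:\alpha_j>0}P(\rho_j\,\phi_{\alpha-e_j})$.

Return the concatenation of these features.

### 5.1 Theoretical Justification

**Theorem 5.1.** The following hold for every instance.

(a) The encoder $f$ of Algorithm 1 has dimension at most $k\binom{m+q}{q}$. For all $y\in\mathcal T$, $g\in\mathcal H$, finite $\kappa$ and $w\in\Pi_\kappa$,
$$\min_h\sqrt{\mathcal R_w(h^\top f;y)}\le\sqrt{\mathcal R_w(g;y)}+\frac{\sqrt\kappa}{2q+1}\sqrt{\mathcal R_\pi(g;y)}.\tag{1}$$
Consequently, $f$ is $(\kappa,L)$-invariant with $L=\big(1+\frac{\sqrt\kappa}{2q+1}\big)^2$.

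(b) There is an $(\infty,3)$-invariant encoder of dimension at most $k(m+1)^{2\lceil m^{1/3}\rceil}$.

Let $N^*(k,m,\kappa,L)$ be the least dimension in which every instance with at most $m$ transformations and $\dim\mathcal T\le k$ has a $(\kappa,L)$-invariant encoder. The two bounds give our main result.

**Theorem 5.2 (Square-root law).** Let $\kappa\ge8$, $4\le L\le\kappa$ and $k,m\ge2^{\log^3\kappa}$. Then

$$\frac{\sqrt{\kappa/L}}{23\log\kappa}-2\log(8\kappa)\ \le\ \log N^*(k,m,\kappa,L)\ \le\ \log k+2\sqrt{\kappa/L}\,\log(m+1).$$

When $k$ and $m$ are quasi-polynomial in $\kappa$, the two sides agree up to factors and additive terms polylogarithmic in $\kappa$.

**Remark 3 (Scope).** These are worst-case statements about population square loss with real-valued labels. They do not contradict the empirical gains of ArCL. Two rates remain open. For unrestricted encoders we prove only the superpolynomial bound of Theorem 4.3. In terms of $m$ alone, there is a gap between Theorems 4.2 and 5.1(b).

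# Appendix

## A Proofs in Section 3

**Proof of Proposition 3.1.** For a probability vector with positive entries, the least-squares predictor in $\mathcal H$ exists and depends linearly on $y$. As $y$ ranges over $\mathcal T$, these predictors span at most $k$ dimensions.

For (a), let $v$ minimize $\mathcal R_\pi$. For $w\in\Pi_\kappa$, we have $\mathcal R_w(v;y)\le\kappa\mathcal R_\pi(v;y)\le\kappa\,\mathrm{OPT}_\kappa(y)$.

For (b), let $v_i$ minimize $\mathcal R_i+\eta\mathcal R_\pi$. Then $\mathcal R_i(v_i;y)\le(1+\eta)\mathrm{OPT}_\infty(y)$. Concatenate the $m$ resulting encoders. ∎

**Proof of Proposition 3.2.** The minimax theorem (Sion, 1958) exchanges $\inf_h$ and $\sup_w$ for a continuous function that is convex in $h$ and concave in $w$, when $w$ ranges over a compact convex set. This gives (a).

For (b), fix $X$ and put $Z_i=(g(A_iX)-y(X))^2$. If $r=\pi\{i:Z_i>t\}$, then

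$$w\{i:Z_i>t\}\le\min(1,\kappa r)\le2\big(1-(1-r)^\kappa\big)=2\Pr\big(\max_jZ_{i_j}>t\big).$$

Integrating over $t$ and $X$ gives $\mathcal R_w(g;y)\le2\,\mathbb E\max_jZ_{i_j}$. Finally, use $Z_{i_j}\le2Z_{i_1}+2(g(A_{i_j}X)-g(A_{i_1}X))^2$. ∎

## B Proofs in Section 4

Throughout, $\mathbb F$ is the field with $Q$ elements, where $Q$ is a power of two, and $\chi:\mathbb F\to\{\pm1\}$ is a nontrivial additive character.

### B.1 A factorization of a low-rank matrix minus the identity

**Lemma B.1.** For integers $n,J\ge1$, put

$$d=Q^{n2^J},\qquad m=2^JJn\,Q^{2Jn^2+(J+1)n},\qquad\Lambda=\frac{Q^n}{2^{J+1}Jn}.$$

There exist a set $\Sigma$ of size $d$ and

- a symmetric matrix $S\in\mathbb R^{\S\times\Sigma}$, indexed by $\Sigma$ in both coordinates, with unit diagonal and rank at most $m$,
- Euclidean vectors $a_i(\sigma),b_i(\sigma)$ of norm at most one, for $i\in[m]$ and $\sigma\in\Sigma$,
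- probability vectors $w^\sigma$ on $[m]$ with entries at most $Q^{2n+1}/m$,

such that

$$\sum_iw_i^\sigma\langle a_i(\sigma),b_i(\tau)\rangle=\Lambda\,(S-I)_{\sigma\tau}\qquad\text{for all }\sigma,\tau\in\Sigma.\tag{2}$$

**Proof.** *Step 1: the generator.* Take a complete binary tree of depth $J$. Let $\Sigma$ be the vector space of assignments of a vector in $\mathbb F^n$ to each leaf $p\in\{0,1\}^J$.

Choose independent uniform matrices $M_{j,0},M_{j,1}\in\mathbb F^{n\times n}$ for $j\in[J]$, and an independent uniform $\zeta_0\in\mathbb F^n$. Label the root by $\zeta_0$. If a node at depth $j-1$ has label $x$, label its children by $M_{j,0}x$ and $M_{j,1}x$. Let $Z\in\Sigma$ collect the leaf labels, and set

$$S_{\sigma\tau}=\mathbb E\,\chi(\langle\sigma-\tau,Z\rangle).$$

This matrix is symmetric with unit diagonal. It is an average of $Q^{2Jn^2+n}\le m$ matrices of rank one.

*Step 2: hybrids along one path.* Draw further independent uniform vectors $\zeta_1,\dots,\zeta_J\in\mathbb F^n$, and fix a leaf $p$. The non-root nodes on the path to $p$ carry $Jn$ field symbols. Order these by depth and then by coordinate.

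In hybrid $t\in\{0,\dots,Jn\}$, overwrite the first $t$ symbols by the corresponding entries of $\zeta_1,\dots,\zeta_J$. Compute every other symbol in the tree from its parent's label by the original rule. Define $S^{p,t}$ from the resulting leaves as in Step 1.

We have $S^{p,0}=S$. In the last hybrid, the label of $p$ is uniform and independent of the other leaves. Hence $S^{p,Jn}_{\sigma\tau}=0$ whenever $\sigma_p\ne\tau_p$.

Order the leaves, and let $F_p(\sigma,\tau)$ indicate that $p$ is the first leaf at which $\sigma$ and $\tau$ differ. Telescoping gives

$$(S-I)_{\sigma\tau}=\sum_p\sum_{t=1}^{Jn}F_p(\sigma,\tau)\big(S^{p,t-1}_{\sigma\tau}-S^{p,t}_{\sigma\tau}\big).\tag{3}$$

On the diagonal, both sides are zero.

*Step 3: one step depends on a short summary of $\sigma$.* Suppose that step $t$ overwrites coordinate $s$ at depth $j$. Let $x=\zeta_{j-1}$, and let $x'$ be row $s$ of $M_{j,p_j}$. Let $c$ be the symbol in question. In hybrid $t-1$ we have $c=\langle x',x\rangle$. In hybrid $t$, the symbol $c=\zeta_{j,s}$ is independent and uniform.

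Condition on the collection $\omega$ of all random inputs other than $x$, $x'$ and $\zeta_{j,s}$. We claim that in both hybrids the leaves are given by the same affine function

$$Z=v+G(x,x',c),\tag{4}$$

where $v\in\Sigma$ and the linear map $G:\mathbb F^{2n+1}\to\Sigma$ depend only on $(p,t,\omega)$.

At depth $j-1$, the path node has label $x$, and all other labels are fixed. At depth $j$ there are three cases.

- A child of a node off the path has a label affine in $x'$.
- The child that leaves the path has label $M_{j,1-p_j}x$, which is linear in $x$.
- The child on the path has fixed coordinates before position $s$, has $c$ at position $s$, and has coordinates linear in $x$ after it.

All deeper labels are obtained by fixed linear maps. This proves (4).

For $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb F^n\times\mathbb F^n\times\mathbb F$, define

$$\beta(\xi)=\mathbb E_{x,x'}\,\chi\big(\langle\xi_1,x\rangle+\langle\xi_2,x'\rangle+\xi_3\langle x',x\rangle\big)-\mathbf 1[\xi=0].$$

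If $\xi_3=0$, then $\beta(\xi)=0$. Otherwise, the average over $x'$ vanishes unless $\xi_2+\xi_3x=0$, which has probability $Q^{-n}$. Thus $|\beta|\le Q^{-n}$ everywhere. By (4),

$$S^{p,t-1}_{\sigma\tau}-S^{p,t}_{\sigma\tau}=\mathbb E_\omega\Big[\chi(\langle\sigma,v\rangle)\,\chi(\langle\tau,v\rangle)\,\beta(G^\top\sigma-G^\top\tau)\Big].\tag{5}$$

*Step 4: the vectors.* Let $e[\cdot]$ be orthonormal vectors indexed by prefixes of leaf assignments. The unit vectors

$$u_p^\pm(\sigma)=\tfrac1{\sqrt2}\big(e[\sigma_{<p}],\ \pm e[\sigma_{\le p}]\big)$$

satisfy $\langle u_p^-(\sigma),u_p^+(\tau)\rangle=F_p(\sigma,\tau)/2$.

Let $i$ range over the tuples $(p,t,\omega,\xi)$ with $\xi\in\mathbb F^{2n+1}$. There are $2Jn^2+(J+1)n$ random symbols in total, and $\omega$ omits $2n+1$ of them. Hence there are exactly $m$ tuples. Set

$$a_i(\sigma)=\chi(\langle\sigma,v\rangle)\,u_p^-(\sigma),\qquad b_i(\tau)=Q^n\beta(\xi-G^\top\tau)\,\chi(\langle\tau,v\rangle)\,u_p^+(\tau).$$

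Both have norm at most one. Let $w^\sigma$ be uniform on the tuples with $\xi=G^\top\sigma$. Its nonzero entries equal $Q^{2n+1}/m$, and under it the triple $(p,t,\omega)$ is uniform. Equations (3) and (5) now give (2). ∎

### B.2 From the factorization to transformations

**Lemma B.2.** With the parameters of Lemma B.1, suppose that $\Lambda\ge4\sqrt L$. There is a Gaussian linear instance with $m$ transformations, $k\le m$, and tasks $(y_\sigma)_{\sigma\in\Sigma}$ such that:

(a) each $y_\sigma$ has a linear predictor with risk at most $2$ on every domain;

(b) any linear encoder with $\min_h\mathcal R_{w^\sigma}(h^\top f;y_\sigma)\le2L$ for all $\sigma$ has dimension at least $d/(8L)$.

**Proof.** Let $B_i$ be the matrix with columns $b_i(\tau)$. Let $X=(z,\eta,\eta')$ be standard Gaussian with blocks of the appropriate dimensions. Define

$$A_iX=\Lambda Sz+B_i^\top\eta+\eta'\in\mathbb R^\Sigma,\qquad y_\sigma(X)=\Lambda(Sz)_\sigma .$$

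Padding the output with zeros makes each $A_i$ a map of the data space into itself. Let $\mathcal T$ be the span of the $y_\sigma$, which has dimension $\operatorname{rank}S\le m$.

The linear predictor with coefficients $u\in\mathbb R^\Sigma$ has risk

$$\mathcal R_i(u;y_\sigma)=\Lambda^2\|S(u-e_\sigma)\|^2+\|B_iu\|^2+\|u\|^2.\tag{6}$$

Taking $u=e_\sigma$ proves (a).

Now suppose that $\mathcal R_{w^\sigma}(u;y_\sigma)\le2L$. Since $S_{\sigma\sigma}=1$,

$$\Lambda\,|1-(Su)_\sigma|\le\Lambda\|S(u-e_\sigma)\|.$$

By (2) and Cauchy–Schwarz,

$$\Lambda\,|(Su)_\sigma-u_\sigma|=\Big|\sum_iw^\sigma_i\langle a_i(\sigma),B_iu\rangle\Big|\le\Big(\sum_iw_i^\sigma\|B_iu\|^2\Big)^{1/2}.$$

By (6), the squares of the two right-hand sides sum to at most $2L$. Therefore $|1-u_\sigma|\le2\sqrt L/\Lambda\le1/2$. Equation (6) also gives $\|u\|^2\le2L$.

The predictors available on an $N$-dimensional linear encoder form a subspace $V\subseteq\mathbb R^\Sigma$ of dimension at most $N$. Let $P_V$ be its orthogonal projection. If $V$ contains such a vector $u$ for every $\sigma$, then $\|P_Ve_\sigma\|^2\ge u_\sigma^2/\|u\|^2\ge1/(8L)$. Summing over $\sigma$ gives $N\ge\operatorname{tr}P_V\ge d/(8L)$. ∎

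**Proof of Theorem 4.1.** Take $Q=2$ and $n=\lfloor(\log\kappa-1)/2\rfloor\ge1$. Then $2^{2n+1}\le\kappa$ and $2^n\ge\sqrt{\kappa/8}$. Put $s=2^n/(8n^2\sqrt L)$, so that

$$\frac{ns}{2}=\frac{2^n}{16n\sqrt L}\ge\frac{\sqrt{\kappa/L}}{23\log\kappa}.$$

If $s<2$, the bound on $\log N$ in (b) is negative, and a trivial instance suffices.

Otherwise, let $J=\lfloor\log s\rfloor\in[1,n]$. Then $\Lambda\ge2^n/(2sn^2)=4\sqrt L$ and $\log m\le7n^3\le\log^3\kappa$. Every $w^\sigma$ belongs to $\Pi_\kappa$. Finally,

$$\log\frac d{8L}=n2^J-\log(8L)\ge\frac{ns}2-\log(8\kappa).$$

Lemma B.2 proves both claims. ∎

**Proof of Theorem 4.2.** Take $n=1$, $Q=4^J$ and $L=2^J$. The condition $\Lambda\ge4\sqrt L$ becomes $2^{J/2}\ge8J$, which holds for $J\ge14$. Also,

$$\log m=6J^2+3J+\log J\le7J^2,\qquad\log\frac d{8L}=2J2^J-J-3\ge2^J.$$

Apply Lemma B.2. ∎

### B.3 Arbitrary encoders

We use a classical evaluation of matrix Gauss sums and include its proof. For $\Delta\in\mathbb F^{n\times n}$, write $j=j(\Delta)=\dim\ker\Delta$ and

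$$\Phi(\Delta)=(-1)^j\prod_{r=1}^j(Q^r-1).$$

**Lemma B.3.** We have

$$\Phi(\Delta)=(-1)^nQ^{-\binom n2}\sum_{Y\in GL_n(\mathbb F)}\chi(\operatorname{tr}Y^\top\Delta).\tag{7}$$

Moreover, $\mathbb E\big[\mathbf 1[j\ge1]\,\Phi^2/(Q^j-1)\big]\le n$ for uniform $\Delta$.

**Proof.** The sum in (7) depends only on the rank $r$ of $\Delta$. Denote it by $\Gamma_n(r)$, and take $\Delta=\operatorname{diag}(I_r,0)$.

Suppose that $r\ge1$. Fix the last $n-1$ columns of $Y$, with span $W$. The sum of $\chi(Y_{11})$ over first columns outside $W$ equals $-Q^{n-1}$ if the first coordinate vanishes on $W$, and equals zero otherwise. Hence $\Gamma_n(r)=-Q^{n-1}\Gamma_{n-1}(r-1)$. Together with

$$\Gamma_j(0)=|GL_j(\mathbb F)|=Q^{\binom j2}\prod_{r=1}^j(Q^r-1),$$

this proves (7).

There are at most $Q^{nj}/|GL_j(\mathbb F)|$ subspaces of dimension $j$. Each lies in $\ker\Delta$ with probability $Q^{-nj}$. So nullity $j$ has probability at most $1/|GL_j(\mathbb F)|$, and it contributes at most $Q^{-\binom j2}\prod_{r<j}(Q^r-1)\le1$ to the expectation. ∎

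**Proof of Theorem 4.3.** *The instance.* Index the domains by pairs $i=(a,b)$ with $a\in\mathbb F^n\setminus\{0\}$ and $b\in\mathbb F^n$. Thus $m=(Q^n-1)Q^n$. Let $\pi$ be uniform. For each $a$, fix a row vector $a^*$ with $a^*a=1$.

Let $X=(z,T)$ be uniform on $\{0,\dots,2m-1\}^m\times\mathbb F^{n\times n}$, and set

$$A_i(z,T)=\big(z+e_i,\ T+(b-Ta)a^*\big)=:(z',T'),$$

where the first addition is over the integers. In domain $i$, the matrix $T'$ is uniform subject to $T'a=b$, and is independent of $z'$.

Let $\mathcal T$ consist of the real linear functions of $z$. The encoder $(z',1)$ proves (a).

*Each task below has a good invariant predictor.* For $M\in\mathbb F^{n\times n}$, put $H_M=\{(a,b):a\ne0,\ Ma=b\}$ and $y_M(z)=\sum_{i\in H_M}z_i$. Consider

$$g_M(z',T')=y_M(z')-\mathbf 1[T'-M\text{ is singular}].$$

This predictor is exact on every domain in $H_M$. On any other domain, $T'-M$ has one prescribed nonzero column in a suitable basis, and its other columns are uniform. The risk is then at most $\sum_{r=1}^{n-1}Q^{r-n}\le2/Q$. Hence $\mathrm{OPT}_\infty(y_M)\le2/Q$.

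*An invariant encoder correlates with $\Phi$.* An $(\infty,L)$-invariant encoder has heads $h_M$ with risk at most $1/(72n)$ on every domain. Define

$$\psi(z',T',M)=1+h_M^\top f(z',T')-y_M(z').$$

The prediction error is $\psi$ on domains in $H_M$, and $\psi-1$ on the others.

In every domain, the event $z'\in\{1,\dots,2m-1\}^m$ has probability $(1-\frac1{2m})^m\ge\frac12$. Conditioned on this event, $z'$ is uniform on that set and each risk is at most $1/(36n)$. From now on, $\mathbb E$ averages over this uniform $z'$ and over independent uniform $T'$ and $M$. Write $j=j(T'-M)$.

The average of the domains in $H_M$ gives $T'$ the density $Q^n(Q^j-1)/(Q^n-1)\ge Q^j-1$ relative to the uniform law. The average of the remaining $(Q^n-1)^2$ domains has density $Q^n/(Q^n-1)\ge1$ where $j=0$. Therefore

$$\mathbb E\big[(Q^j-1)\psi^2\big]\le\frac1{36n},\qquad\mathbb E\big[\mathbf 1[j=0](\psi-1)^2\big]\le\frac1{36n}.$$

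In particular, $\mathbb E\psi^2\le2$. We have $\Phi=1$ where $j=0$, and $\Pr(j=0)\ge1-2/Q\ge2/3$. Cauchy–Schwarz and Lemma B.3 give

$$\mathbb E\big[\Phi(T'-M)\,\psi\big]\ge\frac23-\sqrt{\frac1{36n}}-\sqrt{n\cdot\frac1{36n}}\ge\frac13.\tag{8}$$

*This correlation requires high rank.* For fixed $z'$, the matrix $\psi(z',\cdot,\cdot)$ has rank at most $N+1$. Its nuclear norm is therefore at most $\sqrt{N+1}$ times its Frobenius norm. The matrix $[\Phi(T'-M)]$ is diagonalized by the additive characters, and by (7) its operator norm is $Q^{n^2-\binom n2}$. Averaging over $z'$ gives

$$\mathbb E[\Phi\psi]\le Q^{-\binom n2}\sqrt{(N+1)\,\mathbb E\psi^2}\le Q^{-\binom n2}\sqrt{2(N+1)}.$$

With (8), this yields $N+1\ge Q^{n(n-1)}/18$. ∎

## C Proofs in Section 5

**Proof of Theorem 5.1.** (a) There are $\binom{m+q}q$ multi-indices per basis task. Let $V$ be the span of the returned features. Each $\phi_\alpha$ is linear in $y$, so $V$ contains these features for every $y\in\mathcal T$.

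Fix $y$ and $w\in\Pi_\kappa$. Put $r=y-Py$ and $\rho=\sum_jw_j\rho_j$. Then $0\le\rho\le\kappa$ and $\mathcal R_w(g;y)=\|\sqrt\rho\,(y-g)\|^2$. We also write $\rho$ for multiplication by this function. By induction,

$$(P\rho)^jr=\sum_{|\alpha|=j}w^\alpha\phi_\alpha\in V\qquad(1\le j\le q).$$

Define the degree-$q$ polynomial $p$ by

$$p(\kappa\sin^2\vartheta)=\frac{\sin((2q+1)\vartheta)}{(2q+1)\sin\vartheta}.$$

It satisfies $p(0)=1$. On $[0,\kappa]$, it satisfies $|p(\lambda)|\le1$ and $\lambda p(\lambda)^2\le\kappa/(2q+1)^2$. Write $p(\lambda)=1-\sum_{j=1}^qc_j\lambda^j$, and set

$$v=Py+\sum_{j=1}^qc_j(P\rho)^jr\in V,\qquad K=\sqrt\rho\,P\sqrt\rho .$$

We have $0\preceq K\preceq\kappa I$ and $\sqrt\rho\,(P\rho)^j=K^j\sqrt\rho$. For any $g\in\mathcal H$, we also have $r=(y-g)+P(g-y)$. Thus

$$\sqrt\rho\,(y-v)=p(K)\sqrt\rho\,r=p(K)\sqrt\rho\,(y-g)+p(K)\sqrt\rho\,P(g-y).$$

The first term has norm at most $\sqrt{\mathcal R_w(g;y)}$. For the second,

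$$\|p(K)\sqrt\rho\,P\|^2=\|p(K)Kp(K)\|\le\frac\kappa{(2q+1)^2},\qquad\|g-y\|^2=\mathcal R_\pi(g;y).$$

This proves (1). Both $w$ and $\pi$ lie in $\Pi_\kappa$. Taking the infimum over $g$ and applying Proposition 3.2(a) gives the invariance claim.

(b) Put $s=\lceil m^{1/3}\rceil$. For each $s$-element set $H\subseteq[m]$, let $\pi^H$ be the average of the uniform distributions on $H$ and on $[m]$. Run Algorithm 1 with $\pi^H$ and $q=s$, and concatenate over all $H$. The dimension is at most $k\binom ms\binom{m+s}s\le k(m+1)^{2s}$.

Given a probability vector $w$, let $H$ index its $s$ largest entries. On $H$, we have $w_i\le1\le2s\pi_i^H$. Off $H$, we have $w_i\le1/s\le(2m/s)\pi_i^H$. Hence $w\le2s^2\pi^H$, and (1) gives

$$\min_h\mathcal R_w(h^\top f;y)\le(1+1/\sqrt2)^2\,\mathrm{OPT}_\infty(y)\le3\,\mathrm{OPT}_\infty(y).$$

Proposition 3.2(a) supplies a single head for all $w$. ∎

**Proof of Theorem 5.2.** The lower bound is Theorem 4.1. For the upper bound, take $q=\lceil\sqrt{\kappa/L}\rceil\le2\sqrt{\kappa/L}$ in Theorem 5.1(a). Since $L\ge4$,

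$$1+\frac{\sqrt\kappa}{2q+1}\le1+\frac{\sqrt L}2\le\sqrt L .$$

The dimension is at most $k\binom{m+q}q\le k(m+1)^q$. ∎
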